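# Population-Level Ranking Generation with Many Preference Types: The Minimax Rate under Bounded Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic rankings should follow the law of the population they imitate. Shi (2026) models a population by Plackett–Luce utilities in a simplex of $K$ preference types and bounds the error of generating rankings of $n$ items from $m$ top-$L$ lists. At fixed smoothness, that bound vanishes only if $K=o(L)$ and $K=o(\log m)$. We determine how far this dependence on $K$ can be improved. The types are unknown and bounded, and the law of the preference weights is arbitrary. Suppose that $K\ge(\log m)^3$, that $(\log m)^6\le n\le m^{1-\gamma}$ for a fixed $\gamma>0$, and, for the lower bound, that $m\le n^L$. We prove that the minimax Kemeny–Wasserstein error is of exact order
$$
\min\left\{1,\ \sqrt{\frac{\log K}{L}+\frac{\log K}{\log m}\,\log\Big(e+\frac{(\log m)^2}{L\log K}\Big)}\right\}.
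$$
In this range, consistent generation is possible if and only if $\log K=o(L)$ and $\log K=o(\log m)$. The lower bound hides a linear code inside the preference simplex. The upper bound uses a computationally inefficient estimator and a smoothing argument in which Gaussian width replaces dimension.

## 1 Introduction

Surveys, elections, recommendation systems and evaluations of language models all collect short ranked lists from many people. A generative model fitted to such data should produce rankings of new people, often longer than any observed list. Since people differ in many ways, a realistic model may need a large number of preference types.

Formally, each of $m$ rankers reports a top-$L$ list of $n$ items. In the latent preference simplex model of Shi (2026), ranker $j$ draws weights $\pi_j$ from an unknown law on the simplex $\Delta^{K-1}$. The ranker then follows the Plackett–Luce (PL) model with utilities $q_j=H\pi_j$, where the $K$ columns of $H$ are the preference types. Shi estimates each $\pi_j$, fits a flow to the estimates, and bounds the Wasserstein error of the generated rankings by
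$$
O_{\mathbb P}\left[\sqrt{\Big(\frac KL+\frac{Kn}{mL}\Big)\log(mnL)}+m^{-s/(2s+K-1)}\right],\tag{1}
$$
where $s$ is the smoothness of the latent density.

This bound asks for lists longer than $K$ and for a number of rankers exponential in $K$. Its hypotheses also include $m^{-1}\sum_j\pi_j\pi_j^\top\succeq c_\Pi I_K$, which forces $K\le 1/c_\Pi$ on taking traces. The following question is therefore left open:

> *How many preference types can a population have before its rankings can no longer be generated from $m$ lists of length $L$?*

We work with the bounded utility matrices over which Shi's likelihood is maximized. We assume no balance, separation, pure rankers or smoothness. Theorem 5 gives the minimax error up to constants when $K\ge(\log m)^3$, $(\log m)^6\le n\le m^{1-\gamma}$ and $m\le n^L$. Both restrictions on $K$ in (1) can be relaxed exponentially, and neither can be relaxed further.

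### 1.1 Short-list fitting with band-limited inversion

Our method fits the law of the first few entries of a list in total variation, without estimating any individual ranker. This distinction matters. With many types, individual utilities can be impossible to estimate more accurately than $(\log K/L)^{1/4}$ (Proposition 6), while the population error can be as small as $(\log K/L)^{1/2}$.

The main step is to show that two populations with nearly equal laws of short lists are close in Wasserstein distance. We smooth a Lipschitz test function with a kernel that is nearly Gaussian and is band-limited along every direction in the support of the two populations. The required bandwidth is controlled by the Gaussian width of that support, which is at most of order $\sqrt{\log K}$. To handle sampling without replacement, we use most items as a clock against which the remaining items arrive independently.

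### 1.2 Related work

Low-rank ranking models have mainly been analyzed through the error in the utility matrix (Negahban et al., 2018). For finite PL mixtures, Zhao et al. (2016) and Zhao and Xia (2019) study exact identifiability. Exact identification and generation at a prescribed accuracy need different amounts of information, and we study the latter.

Tian et al. (2017) and Vinayak et al. (2019) showed that a population of binomial parameters can be learned more accurately than its members. Lee and Kennedy (2026) treat smooth mixing densities. These results concern a scalar latent parameter.

The closest high-dimensional result we know is that of Li et al. (2015), following Rabani et al. (2014). They learn an arbitrary mixture of discrete distributions in a $K$-dimensional subspace to accuracy $\varepsilon$. They use $\widetilde O(K^{11}/\varepsilon^{10})$ independent draws per individual and a number of individuals exponential in $K$. Their model imposes no bound on probability ratios. Our logarithmic dependence on $K$ uses both the simplex and the utility bound in Shi's model.

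Several ingredients have earlier sources.

- Squares of band-limited functions underlie the multivariate Jackson theorem of Yudin (1976). That theorem and the moment comparisons of Musco et al. (2024) depend on the dimension. We choose the frequency band to be a multiple of the polar of the support.
- Theorem 2 combines Maurey's sampling argument (Pisier, 1981) with the estimator of Yatracos (1985). It bounds a Shtarkov sum, whose Gaussian counterpart is studied by Mourtada (2023).
- Bounding a statistical modulus by complex interpolation follows work such as Polyanskiy et al. (2017).
- Lemma 1 is an explicit version of a containment proved for random polytopes by Giannopoulos and Hartzoulaki (2002).
- Regev and Vijayaraghavan (2017) use moment matching in dimension of order $\log K$ for Gaussian mixtures.
- Proposition 6 is a ranking analogue of the convex aggregation lower bound of Tsybakov (2003).

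### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $\kappa=\log K$, with $K\ge3$. The Euclidean norm is $\|\cdot\|$, and $\|q\|_n=n^{-1/2}\|q\|$ for $q\in\mathbb R^n$. The restriction of $q$ to $A\subset[n]$ is $q_A$. Total variation distance is $\mathrm{TV}$, and $\xi$ denotes a standard Gaussian vector. We fix $B>0$ and $\gamma\in(0,1)$. Positive constants $c,C$, and those implied by $\asymp$ and $\gtrsim$, depend only on $B$ and $\gamma$.

## 2 Proposed method

### 2.1 Model and risks

For $q\in\mathbb R^n$, the PL law of a top-$\ell$ list is
$$
P_q^{(\ell)}(i_1,\dots,i_\ell)=\prod_{t=1}^{\ell}\frac{e^{q_{i_t}}}{\sum_{i\notin\{i_1,\dots,i_{t-1}\}}e^{q_i}} .
$$
We use three standard descriptions of this law:

- order the items by independent exponential arrival times with rates $e^{q_i}$;
- order them by decreasing values of $q_i$ plus independent standard Gumbel variables;
- draw items independently with probabilities proportional to $e^{q_i}$ and delete repeats.

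Let $\mathcal H_{n,K}=\{H\in\mathbb R^{n\times K}:H^\top\mathbf 1=0,\ \|H\|_{\max}\le B\}$. Let $\mathcal M$ be the set of laws of $H\pi$, where $H\in\mathcal H_{n,K}$ and $\pi$ has any law on $\Delta^{K-1}$. For $\mu\in\mathcal M$, put $P_\mu^{(\ell)}=\int P_q^{(\ell)}\,d\mu(q)$. The data are $m$ independent lists from $P_\mu^{(L)}$.

We use the ranking loss of Shi (2026). Listed items precede unlisted ones. Let $s_r(a,b)$ equal $1$, $-1$ or $0$ according as $a$ precedes $b$ in $r$, $b$ precedes $a$, or both are unlisted. The normalized Kemeny–Snell distance is
$$
d_\tau(r,r')=\frac1{n(n-1)}\sum_{a<b}|s_r(a,b)-s_{r'}(a,b)|.
$$
Let $W_{1,\tau}$ and $W_1$ be the $1$-Wasserstein distances for $d_\tau$ and $\|\cdot\|_n$. Define
$$
\mathfrak R_{\rm rank}=\inf_{\widehat P}\sup_{\mu\in\mathcal M}\mathbb E\max_{\ell\in[n]}W_{1,\tau}\big(\widehat P^{(\ell)},P_\mu^{(\ell)}\big),
\qquad
\mathfrak R_{\rm util}=\inf_{\hat\mu}\sup_{\mu\in\mathcal M}\mathbb E\,W_1(\hat\mu,\mu),
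$$
where the infima run over all estimators. We measure latent error through the utilities because the weights $\pi$ need not be identifiable in $\mathcal M$.

### 2.2 Minimum-distance fitting of short lists

For a sufficiently small constant $c_*$, set
$$
\Xi=\frac{\log m}{\log\big(e+(\log m)^2/(L\kappa)\big)},\qquad D=c_*\min\{L,\Xi\},\qquad J=\min\{L,\lceil D^2/\kappa\rceil\}.\tag{2}
$$

**Algorithm 1.**

1. Keep the first $J$ entries of each list, and let $\mathbb P_m$ be their empirical law.
2. Let $\mathcal G$ be the set of equally weighted mixtures of $M=\lceil m^{\gamma/2}\rceil$ laws $P_q^{(J)}$ with $q\in(m^{-1}\mathbb Z\cap[-B,B])^n$.
3. Choose $\widetilde P\in\mathcal G$ minimizing $\max_E|\widetilde P(E)-\mathbb P_m(E)|$. Here $E$ ranges over the sets $\{r:P(r)>P'(r)\}$ with $P,P'\in\mathcal G$.
4. Choose $\hat\mu\in\mathcal M$ minimizing $\mathrm{TV}(P_{\hat\mu}^{(J)},\widetilde P)$ to within $1/m$.
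5. To generate a list of length $\ell$, draw $q\sim\hat\mu$ and then sample from $P_q^{(\ell)}$.

*Remark 1.* The algorithm uses $K$, $B$ and $\gamma$, but not $H$. It establishes what is statistically attainable, and we make no claim of computational efficiency.

## 3 Theoretical properties

All proofs are in the supplementary material below. We first reduce ranking generation to estimation of the utility law. A reduction of this kind also underlies (1).

**Proposition 1 (Reduction to utilities).** *For all laws $\mu,\mu'$ on $\mathbb R^n$ and all $\ell\in[n]$,*
$$W_{1,\tau}\big(P_\mu^{(\ell)},P_{\mu'}^{(\ell)}\big)\le2W_1(\mu,\mu').$$

The upper bound then has two parts: fitting the law of short lists, and inverting that fit.

**Theorem 2 (Rate for short lists).** *There are constants $c_1,C$ with the following property. If $n\le m^{1-\gamma}$ and $\sqrt{J\kappa}+\kappa\le c_1\log m$, then Algorithm 1 satisfies*
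$$\sup_{\mu\in\mathcal M}\mathbb E\,\mathrm{TV}\big(P_{\hat\mu}^{(J)},P_\mu^{(J)}\big)\le Cm^{-\gamma/8}.$$

The idea of the inversion is easiest to see for exact moments.

**Proposition 3 (Moment comparison by Gaussian width).** *Let $\mathcal T$ be a compact subset of the unit ball of $\mathbb R^d$, and let $w=\mathbb E\sup_{x\in\mathcal T}|\langle\xi,x\rangle|$. If two laws on $\mathcal T$ have the same moments up to an integer degree $D\ge2$, their Euclidean $1$-Wasserstein distance is at most $C(w+\sqrt{\log D})/\sqrt D$, with $C$ absolute.*

For the convex hull of $K$ points, $w\le\sqrt{2\log 2K}$. The next theorem gives a stable version of this comparison for PL lists. The two populations may have different matrices $H$.

**Theorem 4 (Inverse inequality).** *There are constants $C_1,C,c$, depending only on $B$, with the following property. Let $D>0$ and the integer $J$ satisfy $K\ge D$, $n\ge D^6$ and $C_1D\le J\le2D^2/\kappa$. Then for all $\mu,\mu'\in\mathcal M$,*
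$$
W_1(\mu,\mu')\le C\sqrt{\frac\kappa D}+e^{CD}\,\mathrm{TV}\big(P_\mu^{(J)},P_{\mu'}^{(J)}\big)^{c/\log(e+D^2/(J\kappa))}.
$$

We state the final rate in the following range.

**Assumption 1.** The number $m$ exceeds a constant depending on $B$ and $\gamma$, and
$$(\log m)^6\le n\le m^{1-\gamma},\qquad K\ge(\log m)^3,\qquad 1\le L\le n.$$

**Theorem 5 (Minimax rate).** *Suppose Assumption 1 holds, and define $\varepsilon_*>0$ by*
$$
\varepsilon_*^2=\min\left\{1,\ \frac{\log K}{L}+\frac{\log K}{\log m}\log\Big(e+\frac{(\log m)^2}{L\log K}\Big)\right\}.
$$

*(a) Algorithm 1 has worst-case risk at most $C\varepsilon_*$ in both losses.*

*(b) If also $m\le n^L$, then $\mathfrak R_{\rm rank}\asymp\mathfrak R_{\rm util}\asymp\varepsilon_*$. The lower bound holds even if $H$ is known and only complete rankings are to be generated.*

*Remark 2.* Under the conditions of (b), the risks tend to zero if and only if $\log K=o(L)$ and $\log K=o(\log m)$. Solving for the design, a small error $\varepsilon$ is attainable, up to constants, exactly when
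$$
L\gtrsim\frac{\log K}{\varepsilon^2}\qquad\text{and}\qquad\log m\gtrsim\frac{\log K}{\varepsilon^2}\log\Big(e+\frac{\log K}{L\varepsilon^4}\Big).
$$
The shortest usable lists thus need $K^{\Theta(\varepsilon^{-2}\log(1/\varepsilon))}$ rankers. Lists of length $\varepsilon^{-4}\log K$ need $K^{\Theta(\varepsilon^{-2})}$ rankers, and longer lists do not change the order of this exponent.

*Remark 3.* The condition $m\le n^L$ says roughly that there are no more rankers than possible lists. Shi's identifiability conditions do not remove the lower bound. Since $H$ is known, additional pure rankers carry no information. If $K\le n$, matrices with affinely independent columns are dense in $\mathcal H_{n,K}$, and the risk of any procedure is continuous in $H$.

The proof of (1) passes through the mean squared error of the individual utilities. That route cannot give Theorem 5.

**Proposition 6 (Individual recovery).** *Suppose $K$ exceeds a constant and $C\kappa\le L\le\min\{n/2,\sqrt K\}$ for a sufficiently large $C$. There is $\mu\in\mathcal M$ such that, for every $m$ and all estimators $\hat q_j$, even ones that know $\mu$,*
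$$\mathbb E\,\frac1m\sum_{j=1}^m\|\hat q_j-q_j\|_n^2\ge c\sqrt{\kappa/L}.$$

By comparison, $\varepsilon_*^2=o(\sqrt{\kappa/L})$ whenever $\kappa=o(L)$ and $L\kappa=o((\log m)^2)$.

## 4 Least favorable populations

The lower bounds use a cube that fits inside the convex hull of $K$ types.

**Lemma 1.** *Let $K$ exceed an absolute constant and let $12\le k_0\le K^{3/8}$. There are an integer $k\in[k_0,3k_0]$ and $\eta\in(0,1]$ with*
$$c\min\{1,\kappa/k_0\}\le\eta^2\le\kappa/k$$
*such that $[-\eta,\eta]^k$ lies in the convex hull of $K$ points of $[-B,B]^k$.*

Suppose $n\ge2k$. Choose disjoint classes of items $I_a^+,I_a^-$ for $a\in[k]$, each of size $n_0=\lfloor n/2k\rfloor\ge n/4k$. Map $x\in\mathbb R^k$ to the vector equal to $\pm x_a$ on $I_a^\pm$ and zero elsewhere. This linear map sends the $K$ points of Lemma 1 to the columns of a matrix $H\in\mathcal H_{n,K}$.

For $v\in\{\pm1\}^k$, let $q^v$ be the image of $\eta v$. Each law $\nu$ of $v$ defines a member of $\mathcal M$, which we also call $\nu$. Let $\nu_0$ be the uniform law. Complete rankings separate $\nu_0$ from every law with small support.

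**Lemma 2.** *If $n\ge Ck/\eta^2$ and $\nu$ is supported on at most $2^{k/2}$ points, then $W_{1,\tau}(P_\nu^{(n)},P_{\nu_0}^{(n)})\ge\eta/800$.*

Short lists barely distinguish $\nu_0$ from the uniform law on a suitable linear code.

**Lemma 3.** *Let $n$ exceed an absolute constant, let $L\le n^{1/3}$, and put $x=80eL\eta^2/k$. There is a law $\nu$ supported on at most $2^{k/2}$ points such that*
$$
\mathrm{TV}\big(P_\nu^{(L)},P_{\nu_0}^{(L)}\big)\le2n^{-3L/2}+
\begin{cases}0&\text{if }k\ge80L,\\ 2x^{k/40}&\text{if }x\le1/2.\end{cases}
$$

## 5 Discussion

In the range of Theorem 5, the difficulty of ranking generation depends on the number of preference types only through $\log K$. Polynomially many rankers in $K$ suffice at fixed accuracy, and the degree of that polynomial is determined up to a constant factor for every list length.

We do not determine the rate when $K<(\log m)^3$, when $n$ lies outside the range of Assumption 1, or when $m>n^L$. The least favorable matrices are not required to be well conditioned, and the least favorable weight laws are discrete. A condition on the Gram matrix of $H$, or a quantitative smoothness bound, may therefore permit faster rates. It also remains open whether an efficient method, such as a flow trained on the marginal law of the lists, attains the minimax rate.

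## Supplementary material

### A Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Use the same Gumbel variables for two utility vectors that differ by $\Delta$ in coordinate $i$ only. The order of $i$ and any given item changes with probability at most $|\Delta|/4$, because the logistic density is at most $1/4$. If the set of the top $\ell$ items is unchanged, only such pairs contribute to $d_\tau$.

That set changes only if the score of $i$ crosses the $\ell$-th largest of the other scores. This has probability at most $|\Delta|/e$, because the Gumbel density is at most $1/e$. In that case $i$ is exchanged with one other item, and at most $2(n-1)$ pairs are affected. Hence
$$\mathbb E\,d_\tau\le\frac2n\Big(\frac14+\frac2e\Big)|\Delta|\le\frac{2|\Delta|}n.$$
Changing one coordinate at a time gives $\mathbb E\,d_\tau\le2\|q-q'\|_n$ for general $q,q'$. Integrate over a coupling of $\mu$ and $\mu'$. ∎

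**Proof of Theorem 2.** Fix $\mu$ and its matrix $H$, and put $S=\sum_r\sup_{\pi}P^{(J)}_{H\pi}(r)$. For $q=H\pi$, let $\bar q$ be the average of $s$ columns drawn independently according to $\pi$, and let $\Delta=\bar q-q$. Then $\mathbb E\Delta=0$, and Hoeffding's lemma gives $\mathbb Ee^{\Delta_i}\le e^{B^2/2s}$.

Fix a list $r$, and let $p_{t,i}$ be the choice probabilities under $q$ at its $t$-th step. By Jensen's inequality,
$$
\mathbb E\log\frac{P_{\bar q}^{(J)}(r)}{P_q^{(J)}(r)}=-\sum_{t=1}^J\mathbb E\log\sum_ip_{t,i}e^{\Delta_i}\ge-\frac{JB^2}{2s}.
$$
Thus $P_q^{(J)}(r)\le e^{JB^2/2s}\sum_{\bar q}P_{\bar q}^{(J)}(r)$, where the sum is over the at most $K^s$ averages of $s$ columns. Summing over $r$ and taking $s=\lceil\sqrt{J/\kappa}\rceil$ gives
$$\log S\le(1+B^2/2)\sqrt{J\kappa}+\kappa\le(\gamma/8)\log m$$
when $c_1$ is small.

For independent $q_1,\dots,q_M\sim\mu$, bounding each term by its standard deviation gives
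$$\mathbb E\sum_r\Big|\frac1M\sum_jP_{q_j}^{(J)}(r)-P_\mu^{(J)}(r)\Big|\le\frac S{\sqrt M}\le m^{-\gamma/8}.$$
Rounding a utility vector to the grid multiplies each list probability by at least $e^{-2J/m}$. It therefore costs at most $2J/m\le2m^{-\gamma}$ in total variation. So some member of $\mathcal G$ is within $3m^{-\gamma/8}$ of $P_\mu^{(J)}$.

For a finite class, the estimator in step 3 satisfies
$$\mathbb E\,\mathrm{TV}(\widetilde P,P)\le3\min_{P'\in\mathcal G}\mathrm{TV}(P',P)+C\sqrt{\log(2|\mathcal G|)/m}$$
for every sampling law $P$ (Devroye and Lugosi, 2001, Chapter 6). Here $\log|\mathcal G|\le Mn\log(2Bm+1)\le Cm^{1-\gamma/2}\log m$. Finally, step 4 gives $\mathrm{TV}(P_{\hat\mu}^{(J)},P_\mu^{(J)})\le2\,\mathrm{TV}(\widetilde P,P_\mu^{(J)})+1/m$. ∎

### B Band-limited smoothing and proof of Proposition 3

**Lemma 4.** *Let $Y\subset\mathbb R^d$ be nonempty and bounded, let $a>0$, and put $\delta=\mathbb P(\sup_{y\in Y}|\langle\xi,y\rangle|>a)^{1/2}$. For every bounded Borel function $F$ there is an entire function $g$ on $\mathbb C^d$ such that, for all $z\in\mathbb R^d$, $y\in Y$ and $t\in\mathbb C$,*
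$$|g(z)-\mathbb EF(z+\xi)|\le2\delta\|F\|_\infty,\qquad|g(z+ty)|\le e^{a|t|}\|F\|_\infty.$$

**Proof.** Let $\varphi$ be the density of $\xi$. The unitary Fourier transform of $\sqrt\varphi$ is the square root of the density of $\xi/2$. Define $\psi$ by restricting this transform to
$$\Omega=\{\omega:\ \sup_{y\in Y}|\langle\omega,y\rangle|\le a/2\}.$$
By Plancherel's theorem, $\|\psi\|_2\le1$ and $\|\psi-\sqrt\varphi\|_2=\delta$. The Cauchy–Schwarz inequality then gives $\|\psi^2-\varphi\|_1\le2\delta$.

For $z\in\mathbb C^d$, let $\psi_z$ have Fourier transform $\exp(-\mathrm i\sum_j\omega_jz_j)\hat\psi(\omega)$. Since $\hat\psi$ has Gaussian decay, $z\mapsto\psi_z$ is entire with values in $L^2$. Put $g(z)=\int F\psi_z^2$.

For real $z$ we have $\psi_z=\psi(\cdot-z)$, which gives the first bound. The definition of $\Omega$ gives $\|\psi_{z+ty}\|_2\le e^{a|t|/2}$, and hence the second. ∎

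We also use an elementary fact. If $y$ belongs to a compact set and $\hat y$ is a point of that set nearest to $y+\sqrt2\xi$, then
$$\|\hat y-y\|^2\le2\sqrt2\,\langle\xi,\hat y-y\rangle.\tag{3}$$
Nearest points are always chosen measurably.

**Proof of Proposition 3.** Call the laws $\nu,\nu'$, and let $f$ be $1$-Lipschitz with $f(0)=0$. Put
$$\bar w=w+\sqrt{2\log D},\qquad a=D/2e,\qquad \beta=a/\bar w,\qquad Y=\beta\mathcal T.$$
Gaussian concentration gives $\delta^2\le1/D$. Apply Lemma 4 to $F(z)=f(\hat x(z))$, where $\beta\hat x(z)$ is a point of $Y$ nearest to $z$.

By (3), $\mathbb E\|\hat x(\beta x+\sqrt2\xi)-x\|^2\le4\sqrt2\,w/\beta$ for $x\in\mathcal T$. The same argument applies with noise $\xi$ in place of $\sqrt2\xi$. Hence $|g(\beta x)-f(x)|\le C\bar w/\sqrt D$ on $\mathcal T$.

The entire function $\Phi(t)=\int g(t\beta x)\,d(\nu-\nu')(x)$ is bounded by $2e^{a|t|}$ and vanishes to order $D+1$ at zero. The Schwarz lemma on $|t|\le e$ gives $|\Phi(1)|\le e^{-D/2}$. Kantorovich duality completes the proof. ∎

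A ranking contains each item only once, so we need a multilinear substitute for Gaussian smoothing.

**Lemma 5.** *Let $g$ be entire on $\mathbb C^d$, let $y\in\mathbb R^d$, and suppose $G(t)=\sup_{z\in\mathbb R^d}|g(z+ty)|$ is locally bounded on $\mathbb C$. Define the multilinear polynomial*
$$\Gamma(v)=\mathbb E\Big[g(\xi)\prod_{i=1}^d(1+v_i\xi_i)\Big].$$
*Let $Z$ have independent real coordinates and mean $y$. There are absolute constants $c_0,C$ such that, if $\sum_i|ty_i|^4\le1$ and $|t|^2\operatorname{Var}Z_i\le c_0$ for all $i$, then*
$$
\mathbb E|\Gamma(tZ)|^2\le CG(t)^2,\qquad|\Gamma(ty)-\mathbb Eg(\xi+ty)|\le CG(t)\Big(\sum_i|ty_i|^4\Big)^{1/2}.
$$
*The constant vector $Z=y$ is allowed.*

**Proof.** For $s\in\mathbb C$, define elements of $L^2(N(0,1))$ by
$$a_s(z)=(1+sz+s^2)e^{-sz-s^2/2},\qquad b_s(z)=(z+s)e^{-sz-s^2/2}.$$
They have means $1$ and $0$, and they are entire in $s$. Moreover $a_0=1$ and $\partial_sa_s|_{s=0}=0$. Hence $\|a_s-1\|_2\le C|s|^2$ and $\|b_s\|_2\le C$ for $|s|\le1$.

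For $E\subset[d]$, let $\partial_E$ denote the mixed derivative in the coordinates of $E$. Then
$$
\partial_E\Gamma(ty)=\mathbb E\Big[g(\xi+ty)\prod_{i\in E}b_{ty_i}(\xi_i)\prod_{i\notin E}a_{ty_i}(\xi_i)\Big].\tag{4}
$$
For real $t$, this follows by shifting the Gaussian variable. Both sides are entire in $t$, so it holds for all $t$.

Put $s_i=ty_i$ and $\sigma_i^2=|t|^2\operatorname{Var}Z_i$. Define $M_i:\mathbb C^2\to L^2$ by $M_i(x_0,x_1)=x_0a_{s_i}+x_1\sigma_ib_{s_i}$. Separating the mean, for small $c_0$ we have
$$
\|M_i(x_0,x_1)\|_2^2=|x_0|^2+\|x_0(a_{s_i}-1)+x_1\sigma_ib_{s_i}\|_2^2\le(1+C|s_i|^4)(|x_0|^2+|x_1|^2).
$$
Thus $\|\bigotimes_iM_i\|^2\le\exp(C\sum_i|s_i|^4)$.

The products $\prod_{i\in E}(Z_i-y_i)$ are orthogonal. Expanding $\Gamma$ about $ty$ and using (4),
$$
\mathbb E|\Gamma(tZ)|^2=\sum_E|\partial_E\Gamma(ty)|^2\prod_{i\in E}\sigma_i^2=\Big\|\Big(\bigotimes_iM_i\Big)^*\,\overline{g(\cdot+ty)}\Big\|^2\le CG(t)^2.
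$$
For the second bound, use (4) with $E=\varnothing$, the Cauchy–Schwarz inequality, and
$$\mathbb E\Big|\prod_ia_{s_i}(\xi_i)-1\Big|^2=\prod_i\|a_{s_i}\|_2^2-1\le C\sum_i|s_i|^4.\qquad∎$$

### C Proof of Theorem 4

We first fix a large constant $\rho_0=\rho_0(B)$ and then take $C_1$ large. No other constant depends on $C_1$. Set
$$
\epsilon^2=\frac\kappa D,\quad\Lambda=\frac{D^2}\kappa,\quad\rho=\rho_0+\frac\Lambda J,\quad d=\lceil n\rho^{-1/2}\rceil,\quad u_*=\rho^{1/4},\quad\alpha=\frac Jn,\quad\beta=\sqrt{\frac\Lambda d}.
$$
The hypotheses imply $D\ge C_1\kappa/2$. For large $C_1$ it follows that
$$
\rho\le D,\qquad J\le n/4,\qquad\alpha u_*\le1,\qquad\Lambda\le D^2,\qquad D^{11/2}\le d\le2n\rho^{-1/2}\le n/2.\tag{5}
$$
Let $\mathcal Q$ be the convex hull of the $2K$ types of $\mu$ and $\mu'$. Write $\mathrm{TV}$ for the total variation distance in the theorem.

**Step 1: a representative set of items.** Apply Hoeffding's inequality for sampling without replacement and a union bound. We obtain $A\subset[n]$ with $|A|=d$ such that
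$$|d^{-1}\langle h_A,h'_A\rangle-n^{-1}\langle h,h'\rangle|\le C\sqrt{\kappa/d}\le C\epsilon^2$$
whenever each of $h,h'$ is one of the $2K$ types or $\mathbf 1$. Let $q,q'\in\mathcal Q$, and let $b\in\mathbb R$ be bounded by a constant. Bilinearity and $q-q'\perp\mathbf 1$ give
$$
\|q-q'\|_n^2\le\|q-q'+b\mathbf 1\|_n^2\le d^{-1}\|(q-q'+b\mathbf 1)_A\|^2+C\epsilon^2.\tag{6}
$$

**Step 2: the other items as a clock.** Draw $q\sim\mu$ and independent exponential times $T_i$ with rates $e^{q_i}$. Put $j_0=\lceil J/2\rceil$, and define $U$ so that $\alpha U$ is the $j_0$-th arrival time outside $A$. For $i\in A$, let $X_i=\mathbf 1\{T_i<\alpha U\}$. Given $(q,U)$, these are independent Bernoulli variables with means $1-\exp(-\alpha Ue^{q_i})$.

Until time $\alpha U$, the total rate of the remaining items outside $A$ lies in $[e^{-B}n/4,\,e^Bn]$. Hence $U$ is stochastically between $e^{-B}\mathsf G/J$ and $4e^B\mathsf G/J$, where $\mathsf G\sim\mathrm{Gamma}(j_0,1)$. Put $I=[e^{-B}/4,\,8e^B]$. For large $\rho_0$ we have $I\subset(0,u_*]$ and
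$$
\mathbb Ee^{sU}\le e^{Cs}\ \ (0\le s\le cJ),\qquad\mathbb P(U\notin I)\le C/J,\qquad\mathbb P(U>u_*)\le\rho^{-J/16}.\tag{7}
$$
These follow from the gamma moment generating function, Chebyshev's inequality and Markov's inequality, respectively.

Define a function $\widetilde X$ of the top-$J$ list as follows. If the list has at least $j_0$ items outside $A$, then $\widetilde X$ indicates the items of $A$ that precede the $j_0$-th of them. Otherwise $\widetilde X=0$. We have $\widetilde X=X$ unless $\sum_iX_i\ge J/2$.

Given $(q,U)$ with $U\le u_*$, the mean of $\sum_iX_i$ is at most $d\alpha u_*e^B\le2e^BJ\rho^{-1/4}$. Chernoff's bound gives
$$\mathbb P(\widetilde X\ne X,\ U\le u_*)\le(4e^{B+1}\rho^{-1/4})^{J/2}\le\rho^{-J/16}.$$
Let $p(x)=\mathbb P(X=x,\ U\le u_*)$, and define $p'$ likewise under $\mu'$. Each is within $3\rho^{-J/16}$ in $\ell_1$ of the corresponding law of $\widetilde X$. Therefore
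$$\|p-p'\|_1\le2\,\mathrm{TV}+6\rho^{-J/16}.\tag{8}$$

Put $Z=(\beta/\alpha)X$. Its conditional mean is $y(U,q)$, where
$$y_i(u,q)=(\beta/\alpha)\big(1-\exp(-\alpha ue^{q_i})\big)\in[0,\beta ue^B].$$
For $u\le u_*$, (5) gives
$$
\sum_iy_i(u,q)^4\le Cu^4D^{-3/2}\le CD^{-1/2},\qquad\operatorname{Var}(Z_i\mid q,U=u)\le\frac{e^Bu_*\beta^2}\alpha\le e^B\rho^{7/4}.\tag{9}
$$

**Step 3: a band-limited test function.** Let $Y=\{y(u,q)/u:0<u\le u_*,\ q\in\mathcal Q\}$. Its elements have coordinates $\beta\phi(\alpha u,q_i)$, where
$$\phi(s,x)=\int_0^{e^x}e^{-sv}\,dv.$$
The function $\phi$ is bounded and Lipschitz on $[0,1]\times[-B,B]$. Apply the Sudakov–Fernique inequality with the comparison process $C\beta(\langle\xi,q_A\rangle+\sqrt d\,s\,\xi_0)$, where $\xi_0$ is an independent standard normal. Since $\mathcal Q$ has at most $2K$ extreme points, we obtain
$$\mathbb E\sup_{y\in Y}|\langle\xi,y\rangle|\le C\beta\sqrt{d\kappa}=CD.\tag{10}$$
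Also $\|y\|\le e^B\sqrt\Lambda$ on $Y$. By Gaussian concentration, Lemma 4 applies with some $a\le CD$ and with $\delta^2\le e^{-D^2/\Lambda}=1/K\le\epsilon^2$.

For $z\in\mathbb R^d$, let $(\hat u(z),\hat q(z))$ minimize $\|z-y(u,q)\|$ over $I\times\mathcal Q$. Take $z=y(u,q)+\sqrt2\xi$ with $(u,q)\in I\times\mathcal Q$. By (3) and (10),
$$\mathbb E\|y(\hat u,\hat q)-y(u,q)\|^2\le CD.$$
The coordinate $y_i$ is a function of $q_i+\log u$ whose derivative is at least $c\beta$ on the relevant interval. Applying (6) with $b=\log(\hat u/u)$ gives
$$\mathbb E\|\hat q-q\|_n^2\le\frac{CD}{\beta^2d}+C\epsilon^2\le C\epsilon^2.\tag{11}$$

Fix a function $f$ that is $1$-Lipschitz for $\|\cdot\|_n$, with $f(0)=0$. Apply Lemma 4 to $F=f\circ\hat q$, which is bounded by $B$. Let $g$ be the resulting function and $\Gamma$ its polynomial from Lemma 5. For $y=y(u,q)$ with $u\le u_*$, we have $G(t)\le Be^{au|t|}$, and $G(t)\le B$ for real $t$.

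By (9) and Lemma 5, $|\Gamma(y(u,q))|\le C$ for all $u\le u_*$. For $u\in I$ we compare, in turn,
$$\Gamma(y),\qquad\mathbb Eg(y+\xi),\qquad\mathbb EF(y+\sqrt2\xi),\qquad f(q).$$
Consecutive terms differ by at most $CD^{-3/4}$, $2B\delta$ and $C\epsilon$, by Lemma 5, Lemma 4 and (11). Hence
$$|\Gamma(y(u,q))-f(q)|\le C\epsilon\qquad(u\in I).\tag{12}$$

**Step 4: interpolation.** Define the polynomial
$$
\Phi(t)=\mathbb E_\mu\big[\mathbf 1\{U\le u_*\}\Gamma(ty(U,q))\big]-\mathbb E_{\mu'}\big[\mathbf 1\{U\le u_*\}\Gamma(ty(U,q))\big].
$$
By (7) and (12),
$$\Big|\Phi(1)-\int f\,d(\mu-\mu')\Big|\le C\epsilon.\tag{13}$$

For large $C_1$, (7) gives $\mathbb Ee^{2aU}\le e^{CD}$ under both populations. Also, (9) gives $\sum_i|ty_i|^4\le1$ for $|t|\le2$. Lemma 5 with a constant vector therefore yields $|\Phi(t)|\le e^{CD}$ on $|t|=2$.

Now let $|t|=1/\rho$. For large $\rho_0$, (9) shows that $Z=(\beta/\alpha)X$ satisfies the variance condition of Lemma 5, conditionally on $(q,U)$ with $U\le u_*$. Multilinearity and conditional independence give
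$$\Phi(t)=\sum_x\Gamma(t\beta x/\alpha)\,(p-p')(x).$$
By the Cauchy–Schwarz inequality and Lemma 5,
$$|\Phi(t)|^2\le\|p-p'\|_1\sum_x|\Gamma(t\beta x/\alpha)|^2(p+p')(x)\le e^{CD}\|p-p'\|_1.$$

Apply Hadamard's three-circles theorem with radii $1/\rho$, $1$ and $2$. With $\vartheta=\log2/\log(2\rho)$, (8) gives
$$|\Phi(1)|\le e^{CD}\|p-p'\|_1^{\vartheta/2}\le e^{CD}\big(\mathrm{TV}^{\vartheta/2}+e^{-cJ}\big).$$
Since $J\ge C_1D$, we have $e^{CD-cJ}\le e^{-D}\le\epsilon$ for large $C_1$. Moreover $\vartheta/2\ge c/\log(e+\Lambda/J)$. Combine these bounds with (13) and take the supremum over $f$. ∎

### D Proofs of Lemmas 1–3

**Proof of Lemma 1.** Put
$$b=\min\{\lceil k_0\rceil,\lfloor\kappa/4\rfloor\},\qquad r=\lceil k_0/b\rceil,\qquad k=br,\qquad\eta=\min\{B,1\}/\sqrt{3r}.$$
Then $k_0\le k\le3k_0$, $r\le C\max\{1,k_0/\kappa\}$ and $\eta^2\le b/k$. This gives the stated bounds.

There is a random vector $\zeta\in\{\pm1\}^r$ with four-wise independent uniform coordinates that takes at most $4r^2$ values. This is the dual BCH construction (Alon et al., 1986), over a field of characteristic two with size in $(r,2r]$. The second and fourth moments and Hölder's inequality give
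$$\mathbb E|\langle\zeta,y\rangle|\ge\|y\|/\sqrt3\ge\|y\|_1/\sqrt{3r}.$$

Consider the points $(s_1\zeta,\dots,s_b\zeta)\in\{\pm1\}^k$, over all signs $s_j$ and all values of $\zeta$. There are at most $4r^22^b\le5K^{3/4+1/5}\le K$ of them. Their support function at $(y_1,\dots,y_b)$ is
$$\max_\zeta\sum_j|\langle\zeta,y_j\rangle|\ge\sum_j\|y_j\|_1/\sqrt{3r}.$$
So their convex hull contains the cube of half-side $(3r)^{-1/2}$. Scale by $\min\{B,1\}$ and repeat points if necessary. ∎

The next two proofs use the following consequence of Hoeffding's inequality:
$$\text{a Hamming ball of radius }k/20\text{ contains at most }2^ke^{-0.405k}\text{ points.}\tag{14}$$

**Proof of Lemma 2.** Let $\mathrm{pos}_R(i)$ be the position of item $i$ in a complete ranking $R$, and set
$$V_a(R)=\frac1{nn_0}\Big(\sum_{i\in I_a^-}\mathrm{pos}_R(i)-\sum_{i\in I_a^+}\mathrm{pos}_R(i)\Big).$$
Let $\varsigma$ be the logistic function. Under $q^v$ we have $\mathbb E\,\mathrm{pos}_R(i)=\frac12+\sum_j\varsigma(q_j^v-q_i^v)$. Hence $\mathbb EV_a=\theta v_a$, where
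$$\theta=\frac1n\sum_j\big[\varsigma(q_j^v+\eta)-\varsigma(q_j^v-\eta)\big]\ge\eta/5.$$
This number does not depend on $v$, because the multiset of utilities does not.

Changing one arrival time changes $V_a$ by at most $2/n_0$ for an item of $I_a^+\cup I_a^-$, and by at most $2/n$ otherwise. The bounded-differences variance inequality gives $\operatorname{Var}V_a\le3/n_0$.

Let $\mathcal C$ be the support of $\nu$, and put
$$f(R)=\min_{v\in\mathcal C}k^{-1}\|V(R)-\theta v\|_1.$$
The sum $\sum_i|\mathrm{pos}_R(i)-\mathrm{pos}_{R'}(i)|$ is at most twice the number of discordant pairs. Since $kn_0\ge n/4$, the function $f$ is $4$-Lipschitz for $d_\tau$.

Under $\nu$ we have $\mathbb Ef\le\sqrt{3/n_0}$. By (14), a uniform $v$ is within distance $k/20$ of $\mathcal C$ with probability at most $2^{k/2}e^{-0.405k}\le1/2$, as $k\ge12$. Under $\nu_0$ we therefore have $\mathbb Ef\ge\theta/20-\sqrt{3/n_0}$. Thus
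$$W_{1,\tau}\ge\tfrac14\big(\eta/100-2\sqrt{3/n_0}\big)\ge\eta/800.\qquad∎$$

**Proof of Lemma 3.** Take $\lfloor k/2\rfloor$ independent uniform vectors in $\mathbb F_2^k$. A fixed nonzero word is orthogonal to all of them with probability $2^{-\lfloor k/2\rfloor}$. By (14), for some choice no nonzero word of weight at most $k/20$ is orthogonal to all of them. Let $\nu$ be uniform on their span, written in signs. Then $\nu$ and $\nu_0$ have equal moments of degree at most $k/20$.

Let $w^v$ be the first-choice law under $q^v$, and let $w^0$ be its average over uniform $v$. The normalizing constant does not depend on $v$. So $w_i^v=w_i^0(1\pm v_a\tanh\eta)$ on $I_a^\pm$, and $w_i^v=w_i^0$ elsewhere. It follows that
$$\sum_i\frac{w_i^vw_i^{v'}}{w_i^0}=1+\omega\,\frac{\langle v,v'\rangle}k$$
for a constant $\omega\in[0,\eta^2]$.

Let $N_\nu=\int(w^v)^{\otimes4L}\,d\nu(v)$ be the law of $4L$ draws with replacement. The Cauchy–Schwarz inequality with reference law $(w^0)^{\otimes4L}$ gives
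$$
\|N_\nu-N_{\nu_0}\|_1^2\le\iint\Big(1+\omega\frac{\langle v,v'\rangle}k\Big)^{4L}d(\nu-\nu_0)(v)\,d(\nu-\nu_0)(v')\le4\sum_{k/20<j\le4L}\binom{4L}j\eta^{2j}.
$$
The sum is empty if $k\ge80L$. Its $j$-th term is at most $(4eL\eta^2/j)^j\le x^j$. So the right side is at most $8x^{k/20}$ if $x\le1/2$.

Deleting repeats from the $4L$ draws produces the top-$L$ list unless fewer than $L$ distinct items appear. In that event, at least $3L$ draws are repeats made while fewer than $L$ items have been seen. Each such repeat has conditional probability at most $e^2L/n$. Under either population the event has probability at most
$$2^{4L}(e^2L/n)^{3L}\le(16e^6n^{-2})^L\le n^{-3L/2}.$$
The triangle inequality completes the proof. ∎

### E Proofs of Theorem 5 and Proposition 6

Note that $\varepsilon_*^2=\min\{1,\kappa/L+\kappa/\Xi\}$.

**Upper bound.** Take $D$ and $J$ from (2). If $D<C_1\kappa$, then $\varepsilon_*\ge c$, and the bound $W_1(\hat\mu,\mu)\le2B$ suffices.

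Otherwise, for small $c_*$ we have $C_1D\le J\le2D^2/\kappa$ and $D\le\log m$. So Theorem 4 applies. Also $\sqrt{J\kappa}+\kappa\le3D\le c_1\log m$, so Theorem 2 bounds the expected total variation error by $m^{-\gamma/9}$ for large $m$.

The choice of $J$ gives $D^2/(J\kappa)\le\max\{1,(\log m)^2/(L\kappa)\}$. Hence $\log(e+D^2/(J\kappa))\le2(\log m)/\Xi$. Theorem 4 and Jensen's inequality yield
$$\mathbb EW_1(\hat\mu,\mu)\le C\sqrt{\kappa/D}+e^{CD-c\Xi},$$
with $c,C$ independent of $c_*$. For small $c_*$ the last term is at most $e^{-D}$, so the risk is at most $C\varepsilon_*$. Proposition 1 gives the bound for rankings.

**Lower bound.** By Proposition 1 it suffices to treat complete rankings. We apply the construction of Section 4 with three values of $k_0\in[12,200\log m]$. For each, Assumption 1 ensures $k_0\le K^{3/8}$ and $n\ge Ck/\eta^2$.

Suppose the law of the data under $\nu_0$ is within total variation $1/2$ of a mixture of its laws under populations supported on at most $2^{k/2}$ points. Lemma 2 and Le Cam's testing argument then bound the risk below by
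$$\eta/6400\ge c\min\{1,\sqrt{\kappa/k_0}\}.$$
We verify this total variation condition in each case.

*(i) $k_0=10\log m$.* Let $\nu$ be the empirical law of $\lfloor2^{k/2}\rfloor\ge m^3$ independent uniform points of the cube. With probability at least $1-1/m$, the $m$ rankers select distinct indices among these points. Conditionally on that event, and averaging over $\nu$, their sign vectors are independent and uniform. The total variation distance is therefore at most $1/m$.

*(ii) $k_0=80L$, when $L\le\log m$.* Lemma 3 and $m\le n^L$ bound the distance between the two laws of the whole sample by $2m^{-1/2}$.

*(iii) $k_0=200\,\Xi$, when $\chi:=(\log m)^2/(L\kappa)\ge1$.* Here $L\le(\log m)^2\le n^{1/3}$. Since $\eta^2\le\kappa/k$,
$$x\le\frac{80eL\kappa}{k^2}\le\frac{80e}{200^2}\cdot\frac{\log^2(e+\chi)}\chi\le\frac12(e+\chi)^{-1/2}.$$
Thus $x^{k/40}\le m^{-5/2}$. Lemma 3 bounds the distance for the whole sample by $2m^{-1/2}+2m^{-3/2}$.

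Case (ii) gives the term $\kappa/L$ unless $L>\log m$, in which case (i) dominates it. Case (iii) gives the term $\kappa/\Xi$ unless $\chi<1$, in which case $\Xi\asymp\log m$ and (i) suffices. Each construction uses a single fixed $H$. ∎

**Proof of Proposition 6.** Take $k_0=C_2\sqrt{L\kappa}$ with $C_2$ large, and let $\mu=\nu_0$. The hypotheses ensure $12\le k_0\le K^{3/8}$ and $2k\le n$.

If $v,v'$ differ in one coordinate, then $\Delta=q^{v'}-q^v$ has at most $n/k$ nonzero entries, each of size $2\eta$. Since $L\le n/2$, every choice probability $p_i$ in the first $L$ steps is at most $2e^2/n$. The Kullback–Leibler divergence of one step is
$$\log\sum_ip_ie^{\Delta_i}-\sum_ip_i\Delta_i\le\sum_ip_i(e^{\Delta_i}-1-\Delta_i)\le C\eta^2/k.$$
The divergence between the two laws of the list is therefore at most $CL\kappa/k^2\le1/2$.

By Pinsker's inequality and Assouad's lemma, the Bayes risk for estimating $q^v$ in $\|\cdot\|_n^2$ under uniform $v$ is at least
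$$c\,k(n_0/n)\eta^2\ge c\eta^2\ge c\sqrt{\kappa/L}.$$
The other rankers' lists are independent of ranker $j$'s utilities and list, so they do not reduce this risk. ∎
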